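# JitterFlow: Optimal-Rate Inversion of Rectified Flow with Two Stored Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

FireFlow inverts a rectified flow with one network evaluation per step, two stored vectors and a single forward sweep through time. Its main theorem bounds the error after $N$ evaluations by $O(N^{-2})$. We show that the same resources suffice for the best rate available to any algorithm. For velocity fields of Hölder smoothness $r\ge1$, our solver has root-mean-square error $O(N^{-r-1/2})$, and error $O(N^{-r})$ on every run, with constants independent of the dimension. The order rises from $2$ to $5/2$ under the smoothness used in FireFlow's analysis, and it is unbounded for smooth fields. We also prove that no choice of time steps, even negative ones, takes FireFlow itself past order three.

## 1. Introduction

Editing an image with a rectified flow begins with inversion: the generative ODE is integrated from the image to its latent noise. Every velocity evaluation is a pass through a large network, so a solver is judged by its error after $N$ evaluations.

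Deng et al. (2024) introduced FireFlow, a midpoint method that predicts each midpoint from the previous velocity. Their Theorem 4.2 gives global error $O(N^{-2})$. Each step makes one evaluation, only two vectors pass between steps, and the query times increase.

Faster rates are known, but the general constructions give up part of this economy. Multistep methods store more vectors as the order grows. Composition methods keep two vectors but step backward in time. The optimal randomized algorithms build and store a local polynomial, then go back to sample it.

In this work we attain the optimal rate with FireFlow's resources (Theorem 4.3 and Table 1). The proof has two ingredients, which we believe are new. First, a weighted sum of the velocities along one Euler path with unequal positive steps can have any order. Second, a suitable random time grid improves the error of a high-order Runge–Kutta method from $N^{-r}$ to $N^{-r-1/2}$, with no extra evaluations or stored vectors.

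**Table 1.** Error after $N$ evaluations for integer smoothness $r\ge2$. The last two rows give root-mean-square errors.

| Method | Stored vectors | Increasing query times | Error |
|---|---|---|---|
| FireFlow | 2 | yes | $N^{-2}$ |
| Carpenter–Kennedy (1994) | 2 | yes | $N^{-\min(r,4)}$ |
| Adams–Bashforth | $r$ | after start-up | $N^{-r}$ |
| Composition methods | 2 | no | $N^{-r}$ |
| Daun (2011) | grows with $r$ | no | $N^{-r-1/2}$ |
| **JitterFlow** | **2** | **yes** | $N^{-r-1/2}$ **(optimal)** |

## 2. Preliminaries and related works

### 2.1 Rectified Flow

A rectified flow (Liu et al., 2023) transports $X_0\in\mathbb R^d$ along
$$\dot X_t=v(X_t,t),\qquad t\in[0,1].$$
We approximate $X_1$. The reverse pass is the same problem for the field $-v(x,1-t)$.

For $r\ge1$, write $r=k+\alpha$ with $k$ an integer and $0<\alpha\le1$. Let $\mathcal F^r(B)$ be the class of fields $v:\mathbb R^d\times[0,1]\to\mathbb R^d$ whose derivatives in $(x,t)$ of orders $0,\dots,k$ are bounded by $B$, and whose $k$th derivative is $\alpha$-Hölder with constant $B$. We use Euclidean norms and the induced operator norms. All these fields are $B$-Lipschitz. The Taylor expansions behind FireFlow's theorem use $r=2$.

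A **two-vector solver** starts from $Y=M=X_0$. At step $n$ it evaluates $K=v(Y,\tau_n)$ and replaces $Y$ and $M$ by linear combinations of $Y,M,K$. Its output $\hat X_1$ is the final $M$. The times and scalar coefficients may be random, but they do not depend on $v$ or $X_0$. The solver is **forward** if $\tau_0<\tau_1<\cdots$.

### 2.2 Inversion

RF-Solver (Wang et al., 2024) reaches second order with two evaluations per step, and FireFlow needs only one. Later work uses Adams formulas, such as the third-order solver of Boudaghi and Zare (2026), which keeps two past velocities. Reversible solvers (McCallum and Foster, 2024; Blasingame and Liu, 2026) address a different question. They make the numerical map exactly invertible, while we study its distance from the true flow.

### 2.3 Low-storage and randomized solvers

Two-register Runge–Kutta methods of orders three to five are given by Williamson (1980), Carpenter and Kennedy (1994), and Kennedy et al. (2000). Composition or splitting on a doubled state gives higher orders (Maslovskaya et al., 2024; Blanes and Escorihuela-Tomàs, 2026), and the first of these papers reaches every even order using negative steps. Combining Euler iterates linearly is the idea of Richardson extrapolation, which restarts the path several times, and of projective integration (Gear and Kevrekidis, 2003).

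The optimal randomized rate $N^{-r-1/2}$ is due to Heinrich and Milla (2008), who use derivatives of $v$. Daun (2011) obtained it from values of $v$ alone, by adding interpolation and a random correction to a deterministic solver. Kruse and Wu (2017) analyze a two-stage scheme of order up to $3/2$. Abdulle and Garegnani (2020) use random step sizes to quantify uncertainty. In quadrature, randomly shifting a deterministic rule to remove its bias is a standard idea; see Krieg and Novak (2017). Our grid is a local version of it.

## 3. Motivation

**Limits set by smoothness.** When $v(x,t)=g(t)$, the problem is to integrate $g$. We use the following lower bounds of Bakhvalov (1959); see also Novak (1988). For each $r$ and $B>0$ there is $c>0$ such that every algorithm using at most $N$ values of a scalar $g\in\mathcal F^r(B)$, chosen adaptively, has

- worst-case error at least $cN^{-r}$ if it is deterministic;
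- worst-case mean error at least $cN^{-r-1/2}$ if it is randomized.

Improving FireFlow's exponent on $\mathcal F^2(B)$ therefore requires randomness, and $5/2$ is the most one can obtain.

**Limits set by the update rule.** Consider the schemes
$$K_n=v(x_n+a_nK_{n-1},\tau_n),\qquad x_{n+1}=x_n+b_nK_n,\qquad 0\le n<N, \tag{1}$$
with $x_0=X_0$, $a_0=0$, $\sum_n b_n=1$ and $\tau_n=a_n+\sum_{j<n}b_j$. These are two-vector solvers, with $M=x_n$ and $Y$ the next query point. Euler's method has $a_n=0$. FireFlow has $a_n=b_n/2$, with $b_0=0$ accounting for its initial evaluation.

**Proposition 3.1.** *Apply (1) to*
$$v^\star(x,t)=\big(t,\ t^2,\ t^3-2tx^{(1)}+x^{(2)}\big),\qquad X_0=0\in\mathbb R^3 .$$
*The error $\|x_N-X_1\|$ is at least*

1. *$1/(2N)$ for Euler's method with any real steps;*
2. *$1/(12N^2)$ for FireFlow with any nonnegative steps;*
3. *$1/(8N^3)$ for FireFlow with any real steps;*
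4. *$1/(8N^3)$ for any real $a_n,b_n$ with $\tau_n=n/N$.*

*The exponent in part 3 is sharp: FireFlow has order three on a suitable schedule with negative steps.*

Parts 1 and 2 are classical. Parts 3 and 4 follow from an exact identity for the output of (1).

**Implication.** These bounds hold for one field and every schedule, so they also cover random and tuned schedules. Rescheduling FireFlow cannot give high order. We change its update rule as well.

## 4. Method

**High order from one Euler path.** Scheme (1) rebuilds the query point from the running sum $M$ at every step. We instead let the query point follow its own Euler path for a block of steps.

Fix nodes $0=c_0<\dots<c_{s-1}<c_s=1$ and put $\delta_j=c_j-c_{j-1}$. On a block $[T,T+H]$, start with $Y=M$ and, for $j=0,\dots,s-1$, perform
$$K=v(Y,T+c_jH),\qquad M\leftarrow M+Hw_jK,\qquad Y\leftarrow Y+H\delta_{j+1}K. \tag{2}$$
At the end of the block, set $Y\leftarrow M$.

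The weights $w_j$ solve a linear system. For a tuple $I=(i_1,\dots,i_\ell)$ of positive integers, let $|I|=i_1+\dots+i_\ell$ and
$$\mu_I(\delta_1,\dots,\delta_j)=\sum_{1\le n_1<\dots<n_\ell\le j}\delta_{n_1}^{i_1}\cdots\delta_{n_\ell}^{i_\ell},\qquad \mu_\emptyset=1 .$$
These are the monomial quasi-symmetric functions (Gessel, 1984). For every $I$ with $|I|<p$, we require
$$\sum_{j=0}^{s-1}w_j\,\mu_I(\delta_1,\dots,\delta_j)=
\begin{cases}1/(\ell+1)!&\text{if $I$ consists of $\ell\ge0$ ones},\\ 0&\text{otherwise.}\end{cases} \tag{3}$$

**Proposition 4.1.** *Let $p\ge2$. If (3) holds, then (2) is an explicit Runge–Kutta method of order $p$. For $s=2^{p-1}$ the system is square, and its determinant is a nonzero polynomial in $\delta_1,\dots,\delta_{s-1}$. Hence almost every choice of increasing nodes admits weights of order $p$.*

Unequal steps are essential when $p\ge3$, since equal steps make the equations for $I=(1)$ and $I=(2)$ inconsistent. Special nodes can shorten the block. For example, nodes $(0,\frac16,\frac14)$ and weights $(4,-15,12)$ solve (3) with $p=3$.

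**Half an order from the schedule.** On $\mathcal F^r(B)$, the leading local error of a high-order method turns out to be a quadrature error along the exact trajectory. We choose the blocks so that these errors cancel.

For $m\ge3$, draw independent $U_0,\dots,U_{m-1}$ uniformly from $(-\frac12,\frac12)$ and set
$$T_0=0,\qquad T_i=\frac{i+U_{i-1}+U_i}{m}\quad(1\le i\le m-1),\qquad T_m=1. \tag{4}$$
Every block has length in $(0,2/m)$. An interior block has length $(1+U_{i+1}-U_{i-1})/m$, which does not involve $U_i$. Thus $U_i$ slides that block rigidly through a distance $1/m$, and the expected quadrature errors telescope. Blocks at least three apart are independent.

**Proposition 4.2.** *Run any explicit Runge–Kutta method of order $p$, with nodes in $[0,1]$, on the grid (4). If $1\le r\le p-\frac12$ and $v\in\mathcal F^r(B)$, then $\|\hat X_1-X_1\|\le Cm^{-r}$ on every run, and*
$$\Pr\big(\|\hat X_1-X_1\|>C\lambda\,m^{-r-1/2}\big)\le6e^{-\lambda^2}\qquad(\lambda\ge1).$$
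*The constant $C$ depends only on the method, $r$ and $B$.*

For each $p$, fix nodes and weights from Proposition 4.1 with $s=2^{p-1}$. **JitterFlow** is scheme (2) on the grid (4) with $m=\lfloor N/s\rfloor$.

**Theorem 4.3 (Main theorem).** *Let $p\ge2$ and $N\ge3\cdot2^{p-1}$. JitterFlow is a forward two-vector solver that makes at most $N$ evaluations. For every $r\in[1,p-\frac12]$ and $B>0$ there is $C=C(p,r,B)$ such that, for all $d$, $X_0$ and $v\in\mathcal F^r(B)$:*

1. *$\|\hat X_1-X_1\|\le CN^{-r}$ on every run;*
2. *$\big(\mathbb E\|\hat X_1-X_1\|^2\big)^{1/2}\le CN^{-r-1/2}$;*
3. *$\|\hat X_1-X_1\|\le C\lambda N^{-r-1/2}$ with probability at least $1-6e^{-\lambda^2}$, for each $\lambda\ge1$.*

*If every evaluation is perturbed by at most $\eta$, each bound increases by at most $C\eta$. No algorithm using $N$ evaluations has a better exponent in part 1 or part 2, whatever its memory and the order of its queries.*

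The solver does not need to know $r$. One choice of $p$ is optimal for the whole range $1\le r\le p-\frac12$.

**An explicit solver of order 5/2.** For $r\le5/2$, Proposition 4.2 can be used without leaving the form (1). On a block of (4) of length $H$, take three steps with
$$(a_n,b_n)=H\big(0,\tfrac14\big),\quad H\big(\tfrac{17}{60},0\big),\quad H\big(\tfrac5{12},\tfrac34\big).$$
This is Wray's third-order method (see Kennedy et al., 2000), with increasing nodes $0,\frac8{15},\frac23$. On our grid its root-mean-square error is $O(N^{-5/2})$ for $v\in\mathcal F^2(B)$. It reaches FireFlow's order two already for $v\in\mathcal F^{3/2}(B)$.

**Prescribed schedules.** A model may come with a fixed list of admissible times. Every deterministic order is still available.

**Theorem 4.4.** *Let $p\ge2$, and let $0=t_0<\dots<t_N=1$ be any grid with largest gap $h$. There is a deterministic forward two-vector solver that queries only at a subset of these times and satisfies*
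$$\|\hat X_1-X_1\|\le C(p,r,B)\,h^r$$
*for all $1\le r\le p$ and $v\in\mathcal F^r(B)$. No condition on the ratios of the gaps is needed.*

**Smooth fields and reconstruction.**

**Corollary 4.5.**

1. *There is a choice $p=p(N)$ for which JitterFlow has error $O(N^{-q})$ for every $q$, on every run, for each smooth bounded field with bounded derivatives of all orders.*
2. *Let $\hat X_0$ be obtained from $\hat X_1$ by running JitterFlow on the reverse field with a fresh grid. Then parts 1 and 2 of Theorem 4.3 also hold for the reconstruction error $\|\hat X_0-X_0\|$.*

## 5. Conclusion

One evaluation per step, two stored vectors and increasing query times impose no loss in convergence rate. With these resources, JitterFlow attains the optimal deterministic and randomized exponents for every smoothness $r\ge1$. FireFlow's update is limited to order two on increasing schedules and order three on arbitrary ones. Appendix C discusses the limitations of these results.

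## A. Pseudo-code for Inversion

```python
# c[0..s]: nodes with c[s] = 1;  w[0..s-1]: weights from (3)
# T[0..m]: the random grid (4)
M = X0
for i in range(m):
    H = T[i+1] - T[i]
    Y = M
    for j in range(s):
        K = model(Y, T[i] + c[j] * H)
        M = M + H * w[j] * K
        Y = Y + H * (c[j+1] - c[j]) * K
return M
```

## B. Technical Proofs

### B.1 Proof of Proposition 3.1

The exact solution is $(t^2/2,\,t^3/3,\,t^4/12)$. Write $x_N=(y_1,y_2,y_3)$ and $\varepsilon=x_N-(\frac12,\frac13,\frac1{12})$. We may assume $\|\varepsilon\|\le1$.

**Two identities.** We have $y_1=\sum b_n\tau_n$ and $y_2=\sum b_n\tau_n^2$. Since $\sum_{j<n}b_nb_j=\frac12(1-\sum b_n^2)$,
$$\varepsilon_1=\sum_n a_nb_n-\tfrac12\sum_n b_n^2. \tag{5}$$

Use $\tau_n=a_n+\sum_{j<n}b_j$ to expand one factor of $\tau_n^3$. The third coordinate of $K_n$ then becomes
$$\sum_{j<n}b_j(\tau_n-\tau_j)^2+a_n(\tau_n-\tau_{n-1})^2 .$$
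Multiply by $b_n$ and sum over $n$. Because $\sum b_n=1$, the double sum equals $y_2-y_1^2$. Therefore
$$W:=\sum_{n=1}^{N-1}a_nb_n(\tau_n-\tau_{n-1})^2=y_3-y_2+y_1^2=\varepsilon_3-\varepsilon_2+\varepsilon_1+\varepsilon_1^2\le3\|\varepsilon\|. \tag{6}$$

**Part 1.** By (5) and Cauchy–Schwarz, $|\varepsilon_1|=\frac12\sum b_n^2\ge1/(2N)$.

**Part 2.** Here $y_2$ is the composite midpoint rule for $t^2$. Hence $|\varepsilon_2|=\frac1{12}\sum b_n^3\ge1/(12N^2)$ by convexity.

**Part 3.** Put $b_N=0$ and $d_n=(b_n+b_{n-1})/2$ for $1\le n\le N$. Then $\tau_n-\tau_{n-1}=d_n$ for $n<N$. Since $b_0=b_N=0$,
$$\sum_{n=1}^Nd_n=1,\qquad \sum_{n=1}^Nb_nd_n=\sum_{n=1}^Nd_n^2\ge\frac1N .$$
A second application of Cauchy–Schwarz gives $W=\frac12\sum(b_nd_n)^2\ge1/(2N^3)$. Now apply (6).

**Part 4.** By (5),
$$W=N^{-2}\Big(\varepsilon_1+\tfrac12\sum b_n^2\Big)\ge\frac1{2N^3}-\|\varepsilon\|.$$
With (6), this gives $4\|\varepsilon\|\ge1/(2N^3)$.

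**Sharpness.** A FireFlow step of length zero recomputes the velocity at the current state, so the next step is an ordinary explicit midpoint step. Composing a second-order method with relative step sizes $\gamma_i$ gives order at least three if $\sum\gamma_i=1$ and $\sum\gamma_i^3=0$ (Hairer et al., 2006, Theorem II.4.1). Take
$$\gamma=\tfrac16(1,1,1,1,-2,1,1,1,1),$$
insert a zero step before each entry, and repeat this pattern on equal blocks. All query times stay inside their block. ∎

### B.2 Proof of Proposition 4.1

**Order.** Write $z=(x,t)$ and $f=(v,1)$, and suppose $f$ is smooth. For a smooth function $g$, define
$$(\mathsf S_ig)(z)=\frac1{i!}D^ig(z)[f(z),\dots,f(z)],\qquad \mathsf S_I=\mathsf S_{i_1}\cdots\mathsf S_{i_\ell}.$$
Taylor's formula gives
$$g\big(z+H\delta f(z)\big)=g(z)+\sum_{i=1}^{p-1}(H\delta)^i(\mathsf S_ig)(z)+O(H^p).$$

The query points of (2) are $Z_0=z$ and $Z_j=Z_{j-1}+H\delta_jf(Z_{j-1})$. Apply the formula to step $j$, then to step $j-1$, and so on. This yields
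$$f(Z_j)=\sum_{|I|<p}H^{|I|}\mu_I(\delta_1,\dots,\delta_j)(\mathsf S_If)(z)+O(H^p).$$
By (3),
$$z+H\sum_jw_jf(Z_j)=z+\sum_{\ell=0}^{p-1}\frac{H^{\ell+1}}{(\ell+1)!}(\mathsf S_1^\ell f)(z)+O(H^{p+1}).$$
The operator $\mathsf S_1$ is differentiation along the flow. So the polynomial on the right is the degree-$p$ Taylor polynomial of the exact solution, and the method has order $p$.

**The matrix of (3).** Let $\mathcal A$ be the real algebra with noncommuting generators $S_1,\dots,S_{p-1}$, in which each word $S_I=S_{i_1}\cdots S_{i_\ell}$ with $|I|\ge p$ is set to zero. The remaining words form a basis, so
$$\dim\mathcal A=1+\sum_{n=1}^{p-1}2^{n-1}=2^{p-1}=s.$$
Define
$$E(\delta)=1+\sum_{i=1}^{p-1}\delta^iS_i,\qquad u_0=1,\qquad u_j=E(\delta_1)\cdots E(\delta_j).$$
Each $u_j$ is invertible, being $1$ plus a nilpotent element. The coefficient of $S_I$ in $u_j$ is $\mu_I(\delta_1,\dots,\delta_j)$. Thus the columns of (3) are $u_0,\dots,u_{s-1}$, and it suffices to show that they are independent for some real steps.

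**Independence.** Let $q\le s$ be the largest integer such that $u_0,\dots,u_{q-1}$ are independent for some choice of steps. Some $q\times q$ minor $\Pi(\delta_1,\dots,\delta_{q-1})$ of these vectors is then a nonzero polynomial. By maximality,
$$u_q\in\operatorname{span}(u_0,\dots,u_{q-1})\quad\text{whenever }\Pi(\delta_1,\dots,\delta_{q-1})\ne0. \tag{7}$$

Put $n=q+p-2$. Consider the dense set of $(\delta_1,\dots,\delta_n)$ on which $\Pi(\delta_{i+1},\dots,\delta_{i+q-1})\ne0$ for all $0\le i\le n-q$. Apply (7) to the shifted sequence $\delta_{i+1},\delta_{i+2},\dots$ and multiply on the left by $u_i$. This gives
$$u_{i+q}\in\operatorname{span}(u_i,\dots,u_{i+q-1}).$$
By induction, $u_n\in\operatorname{span}(u_0,\dots,u_{q-1})$. The polynomial identity
$$u_0\wedge\dots\wedge u_{q-1}\wedge u_n=0$$
therefore holds on a dense set, and hence everywhere.

Now fix $\delta_1,\dots,\delta_{q-1}$ with $\Pi\ne0$, and let $V=\operatorname{span}(u_0,\dots,u_{q-1})$. For all values of the remaining $p-1$ variables,
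$$u_{q-1}E(\delta_q)\cdots E(\delta_n)\in V.$$
Every coefficient of this polynomial lies in $V$. Each basis word has at most $p-1$ letters, so $u_{q-1}S_I\in V$ for all $I$. Since $u_{q-1}$ is invertible, $V=\mathcal A$. Hence $q=s$. ∎

### B.3 Proof of Proposition 4.2

Keep $z=(x,t)$ and $f=(v,1)$. The method has stages $Z_j=z+H\sum_{l<j}A_{jl}f(Z_l)$, nodes $c_j=\sum_lA_{jl}\in[0,1]$ and weights $w_j$. Let $\Psi_{t,H}(x)$ be the spatial part of its output $z+H\sum_jw_jf(Z_j)$.

Steps 1–3 assume only $1\le r\le p$. Put
$$\sigma=\min(r+1,p).$$
All constants depend only on $p$, $r$, $B$, the number of stages and an upper bound on $|A_{jl}|$ and $|w_j|$.

**Step 1: quadrature errors.** For $[t,t+H]\subset[0,1]$, define
$$Q[g](t,H)=H\sum_jw_j\,g(t+c_jH)-\int_t^{t+H}g(\tau)\,d\tau.$$
Since the method has order $p$, $Q$ vanishes on polynomials of degree less than $p$.

By the chain rule, $X$ has $k+1$ bounded derivatives, and $X^{(k+1)}$ is $\alpha$-Hölder with constant $C$. Note that $k\le p-1$. Subtract from $\dot X$ its Taylor polynomial of degree $k$, and from $X$ its Taylor polynomial of degree $\min(k+1,p-1)$. We obtain
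$$\|Q[\dot X](t,H)\|\le CH^{r+1},\qquad \|Q[X](t,H)\|\le CH^{\sigma+1}. \tag{8}$$

**Step 2: the local error.** We claim that
$$\big\|\Psi_{t,H}(X_t)-X_{t+H}-Q[\dot X](t,H)\big\|\le CH^{\sigma+1}. \tag{9}$$
The left side is at most $CH$ because $v$ is bounded. We may therefore assume that $H$ is below a small constant.

Let $z=(X_t,t)$, and let $\zeta_j$ be the point reached from $z$ by the exact flow after time $c_jH$. The left side of (9) is the norm of
$$\Gamma=H\sum_jw_j\big[f(Z_j)-f(\zeta_j)\big].$$

Let $P$ be the degree-$k$ Taylor polynomial of $f$ at $z$, and let $R=f-P$. Define $\tilde Z_j,\tilde\zeta_j,\tilde\Gamma$ in the same way for the field $P$, starting from the same $z$. On the unit ball around $z$, $P$ and all its derivatives are bounded by $C$. Its last coordinate is $1$. For small $H$, all stages and both exact paths thus lie in the convex set
$$\Omega=\{z':\|z'-z\|\le CH\}\cap(\mathbb R^d\times[t,t+H]).$$
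On $\Omega$, Taylor's formula gives
$$\|R\|\le CH^r,\qquad \operatorname{Lip}(R)\le CH^{r-1}.$$
When $r=1$, the second bound is just the Lipschitz bound on $f$.

Induction over the stages, and Grönwall's inequality for the exact paths, now give
$$\|Z_j-\tilde Z_j\|+\|\zeta_j-\tilde\zeta_j\|\le CH^{r+1}.$$
Also $\|Z_j-\zeta_j\|\le CH^2$, since both points equal $z+c_jHf(z)+O(H^2)$. In the identity
$$\Gamma-\tilde\Gamma=H\sum_jw_j\Big(\big[R(Z_j)-R(\zeta_j)\big]+\big[P(Z_j)-P(\tilde Z_j)\big]-\big[P(\zeta_j)-P(\tilde\zeta_j)\big]\Big),$$
each bracket is therefore $O(H^{r+1})$. Hence $\|\Gamma-\tilde\Gamma\|\le CH^{r+2}$.

Finally, $\tilde\Gamma$ is the local error for the smooth field $P$ minus the quadrature error along its exact path. As functions of $H$, both have zero Taylor polynomial of degree $p$. Their derivatives of order $p+1$ are bounded by $C$, by the chain rule and the operator norm bounds on the derivatives of $P$. In particular, no factor depends on $d$. Thus $\|\tilde\Gamma\|\le CH^{p+1}$, which proves (9).

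**Step 3: accumulation on any grid.** Let $0=T_0<\dots<T_m=1$, with $H_i=T_{i+1}-T_i$ and $\bar H=\max_iH_i$. Write $Q_i=Q[\dot X](T_i,H_i)$, and let $e_i$ be the error at $T_i$. Allow each evaluation to be perturbed by at most $\eta$.

Induction over the stages shows that $x\mapsto\Psi_{t,H}(x)-x$ is $CH$-Lipschitz, and that the perturbations change one output by at most $CH\eta$. By (9),
$$\|e_{i+1}-e_i-Q_i\|\le CH_i\big(\|e_i\|+\bar H^\sigma+\eta\big).$$
Sum over $i$ and apply the discrete Grönwall inequality, using $e_0=0$ and $\sum H_i=1$:
$$\|e_m\|\le C\Big(\max_{n\le m}\Big\|\sum_{i<n}Q_i\Big\|+\bar H^\sigma+\eta\Big). \tag{10}$$
By (8) and $\sigma\ge r$, it follows that
$$\|e_m\|\le C(\bar H^r+\eta). \tag{11}$$
On the grid (4) we have $\bar H\le2/m$. This proves the bound that holds on every run.

**Step 4: the means telescope.** Differentiating the definition of $Q$ gives
$$\partial_tQ[X](t,H)=Q[\dot X](t,H). \tag{12}$$
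All integrals below are over $(-\frac12,\frac12)$ in each variable. For $1\le i\le m-1$, set
$$G_i=m\iint Q[X]\Big(\frac{i-\frac12+\xi}{m},\ \frac{1+\xi'-\xi}{m}\Big)\,d\xi\,d\xi' .$$
The intervals involved run from $(i-\frac12+\xi)/m\ge0$ to $(i+\frac12+\xi')/m\le1$, so $G_i$ is well defined. By (8), $\|G_i\|\le Cm^{-\sigma}$.

For $1\le i\le m-2$, write $(\xi,u,\xi')$ for the values of $(U_{i-1},U_i,U_{i+1})$. Integrating first in $u$ and using (12),
$$\mathbb EQ_i=\iiint Q[\dot X]\Big(\frac{i+\xi+u}{m},\ \frac{1+\xi'-\xi}{m}\Big)\,du\,d\xi\,d\xi'=G_{i+1}-G_i .$$
Every partial sum of these means therefore has norm at most $Cm^{-\sigma}$. The two end terms $Q_0$ and $Q_{m-1}$ have norm at most $Cm^{-r-1}\le Cm^{-\sigma}$.

**Step 5: fluctuations.** We use the Hilbert space case of Pinelis (1994, Theorem 3.5). If $D_1,\dots,D_n$ are independent, have mean zero and satisfy $\|D_i\|\le\beta$, then
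$$\Pr\Big(\max_{l\le n}\Big\|\sum_{i\le l}D_i\Big\|\ge u\Big)\le2e^{-u^2/(2n\beta^2)}.$$

Take $D_i=Q_i-\mathbb EQ_i$ for $1\le i\le m-2$, with $\beta=Cm^{-r-1}$ by (8). The exact trajectory is deterministic, so $D_i$ depends only on $U_{i-1},U_i,U_{i+1}$. The $D_i$ in each residue class modulo $3$ are therefore independent.

Apply the inequality to each class with $u=\lambda\beta\sqrt{2m}$, and add the bounds of Step 4. With probability at least $1-6e^{-\lambda^2}$,
$$\max_{n\le m}\Big\|\sum_{i<n}Q_i\Big\|\le C\big(\lambda m^{-r-1/2}+m^{-\sigma}\big).$$
If $r\le p-\frac12$, then $\sigma\ge r+\frac12$. On the same event, (10) gives
$$\|e_m\|\le C\big(\lambda m^{-r-1/2}+\eta\big). \tag{13}$$
Taking $\eta=0$ completes the proof. ∎

### B.4 Proof of Theorem 4.3

Scheme (2) is a two-vector solver, with the reset $Y\leftarrow M$ included in the last update of each block. Its query times increase strictly, because $H_i>0$ and $c_0<\dots<c_{s-1}<1$. It makes $ms\le N$ evaluations, and $m\ge N/(2s)$.

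By Proposition 4.1, each block is a Runge–Kutta step of order $p$. Parts 1 and 3, including the perturbation term, follow from (11) and (13). Integrating the tail bound in part 3 gives part 2.

Optimality follows from Bakhvalov's bounds in Section 3. For part 1, note that a bound valid on every run also holds for the deterministic algorithm obtained by fixing the random choices. ∎

### B.5 Proof of Theorem 4.4

Fix increasing nodes $c^*$ at which the determinant in Proposition 4.1 is nonzero. Choose $\epsilon\in(0,1)$ so small that every $c$ with $c_0=0$ and $\max_{j<s}|c_j-c_j^*|\le\epsilon$ is strictly increasing, has $c_{s-1}<1$ and has nonzero determinant. By compactness, the corresponding weights are bounded by a constant depending only on $p$.

If $h>\epsilon$, one Euler step has error at most $2B\le Ch^r$.

If $h\le\epsilon$, cut $[0,1]$ at grid points into blocks with lengths in $[h/\epsilon,3h/\epsilon]$. To do so, close each block as soon as its length reaches $h/\epsilon$, and merge any remainder into the last block.

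In a block $[T,T+H]$, replace each time $T+c_j^*H$ by a nearest grid point. This fixes $T$ and moves each other time by at most $h\le\epsilon H$. The resulting nodes therefore admit bounded weights of order $p$. Run (2) with these nodes and weights.

Steps 1–3 of Appendix B.3 use only the order, the number of stages and the bound on the coefficients. They remain valid when the method varies between blocks. So (11) applies with $\bar H\le3h/\epsilon$. ∎

### B.6 Proof of Corollary 4.5

**Part 1.** Let $C_p$ be the largest of the constants $C(p,r,p)$ in Theorem 4.3 over integers $1\le r\le p-1$. For large $N$, let $p(N)$ be the largest $p\ge2$ with $\max(C_p,\,3\cdot2^{p-1})\le N$. Then $p(N)\to\infty$.

Fix $v$ and an integer $r\ge1$. For all large $N$, we have $r\le p(N)-1$ and $v\in\mathcal F^r(p(N))$. The error is then at most $C_{p(N)}N^{-r}\le N^{1-r}$. Since $r$ is arbitrary, the claim follows.

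**Part 2.** Let $\varphi$ be the exact reverse flow from time $1$ to time $0$. By Grönwall's inequality it is $e^B$-Lipschitz. (Proposition 3.1 of Deng et al. states such a bound with a negative exponent. Linear fields show that the positive sign is needed.) Therefore
$$\|\hat X_0-X_0\|\le\|\hat X_0-\varphi(\hat X_1)\|+e^B\|\hat X_1-X_1\|.$$
The reverse field also belongs to $\mathcal F^r(B)$. Apply Theorem 4.3 to the first term conditionally on $\hat X_1$, and to the second term directly. ∎

## C. Limitations

These results concern convergence rates. We report no experiments and make no claim about image quality at eight steps. The general block has $2^{p-1}$ evaluations, and its weights can be large and of both signs, so the constants may grow quickly with $p$. The high-order estimates apply at block ends, not at the intermediate Euler points.

Proposition 3.1 does not cover scheme (1) with both free coefficients and unequally spaced increasing query times. We do not know whether that family contains methods of every order.
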